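\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bq}{{\bf q}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\begin{document}

\title{Robust preconditioners for Dirichlet boundary control of the Poisson equation on Lipschitz polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs preconditioners for the unconstrained $L^2$ Dirichlet boundary control problem on an arbitrary Lipschitz polytope in $\mathbb R^d$, $d\ge2$, convex or not. They rest on the observation that the control, divided by the Poisson kernel, always has half a derivative in a weighted sense. This property characterizes the set of optimal controls. A discrete version is proved for Lagrange elements of any fixed degree on shape-regular simplicial meshes that are quasi-uniform or algebraically graded. After one discrete Poisson solve, it yields a preconditioner for the reduced problem whose cost is linear in the number of boundary nodes. The condition number is bounded independently of the mesh size and of the regularization parameter $\gamma\ge0$. The case $\gamma=0$ is the Glowinski--Pironneau operator of the biharmonic problem. On quasi-uniform meshes, a second preconditioner with the same robustness applies to the coupled system for state and adjoint state, at linear cost and without further Poisson solves.
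\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a Lipschitz polytope, that is, a connected open set whose closure is a finite union of simplices and whose boundary $\Gamma$ is locally a Lipschitz graph. For $f,y_d\in L^2(\Omega)$ and $\gamma>0$, we study the problem
\begin{equation}\label{P}
\min\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Gamma)}^2,\qquad -\Delta y=f\ \text{ in }\Omega,\quad y=u\ \text{ on }\Gamma.
\end{equation}
Its solution is characterized by $\gamma u=\partial z/\partial{\bf n}$, where the adjoint state $z\in H_0^1(\Omega)$ solves $-\Delta z=y-y_d$.

Finite element error estimates for (\ref{P}) were obtained on convex polygons in \cite{CR,MRV}, on general polygons in \cite{AMPR2}, and on convex polyhedra in \cite{PV}. Graded meshes were studied in \cite{ANP,PW}. Du and Cai \cite{DC} eliminated the control and wrote the problem as one variational system for $(y,z)\in H^1(\Omega)\times H^1_0(\Omega)$. Their $H^1$ bound for the state and their $H^{1/2}(\Gamma)$ bound for the discrete control use the estimate $\|\partial z/\partial{\bf n}\|_{H^{1/2}(\Gamma)}\le C\|\Delta z\|_{L^2(\Omega)}$. It holds on convex domains but fails at a reentrant corner, where the state is in general not in $H^1(\Omega)$ \cite{AMPR1}. Their constants also depend on $\gamma$.

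This raises two questions. Which space replaces $H^{1/2}(\Gamma)$ on a general polytope? Can the discrete system be solved in a number of steps independent of both the mesh size and $\gamma$? The second question reduces to a discrete form of the first, because the inverse of the reduced Hessian for $\gamma=0$ defines the natural norm of $\partial z/\partial{\bf n}$.

Robust solvers are known for distributed control \cite{SZ}. Dirichlet control with energy regularization, which is a different problem, is treated in \cite{LLSY}. For (\ref{P}), Mateos \cite{Mateos} applies conjugate gradients to the reduced problem. With the boundary mass matrix as preconditioner, the conditioning deteriorates when $\gamma$ and the mesh size both tend to zero. For $\gamma=0$ the discrete system is the Ciarlet--Raviart method for the clamped plate \cite{CiR}, and the reduced Hessian is the boundary operator of Glowinski and Pironneau \cite{GP}. Peisker \cite{Peisker} found an optimal preconditioner for this operator on convex polygons. That is the closest earlier result, and we know of no counterpart on nonconvex polyhedra.

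On polygons, the space of normal derivatives is described by adding one singular function for each reentrant corner \cite{Grisvard,ANP}. A reentrant edge requires infinitely many. Explicit descriptions are available on a class of domains with $H^2$ regularity \cite{GM}, and an abstract one on all Lipschitz domains \cite{BM}.

Our observation is that a single function suffices if it is used as a factor. Let $G>0$ be harmonic near $\Gamma$ and vanish on $\Gamma$. At each boundary point, any harmonic function that vanishes on $\Gamma$ nearby equals a multiple of $G$ up to an error $O(r^{1+\sigma})$ with $\sigma>0$. The corners and edges have codimension two, so this small gain is enough. We prove the following.
\begin{itemize}
\item The optimal controls form a space of $H^{1/2}$ type in which the constants are replaced by the multiples of $\partial G/\partial{\bf n}$ (Theorem \ref{cont}).
\item On shape-regular simplicial meshes satisfying the grading condition (\ref{M}), the discrete norm of this space gives an optimal preconditioner for the reduced Hessian, uniformly in $\gamma\ge0$ (Theorem \ref{main}).
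\item On quasi-uniform meshes, the coupled system of \cite{DC} has an optimal block diagonal preconditioner, again uniformly in $\gamma\ge0$ (Theorem \ref{block}).
\end{itemize}
Both preconditioners use the finite element approximation of $G$, and neither uses singular exponents. Discrete Poisson problems are assumed to be solved exactly. The constants depend on the polytope, the choice of $G$, the polynomial degree and the mesh class. We do not quantify them and report no computations.

Section \ref{S2} defines the first preconditioner. Section \ref{S3} proves the expansion of harmonic functions, and Section \ref{S4} provides the estimates that transfer it to finite elements. Section \ref{S5} bounds the discrete normal derivative. The main results are proved in Sections \ref{S6} and \ref{S7}.

\section{The discrete problem and a preconditioner}\label{S2}
We write $\|\cdot\|_D$ and $(\cdot,\cdot)_D$ for the norm and inner product of $L^2(D)$, omit $D=\Omega$, and write $|\cdot|_s$ for Sobolev seminorms. After scaling, $\operatorname{diam}\Omega<1$. Let $\rho(x)=\dist(x,\Gamma)$, and let $\Sigma$ be the union of the $(d-2)$-dimensional faces of $\Gamma$. For a ball $B(x,r)$ put
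\[
\av{v}_{x,r}=r^{-d/2}\|v\|_{\Omega\cap B(x,r)},
\]
and drop $x$ when it is fixed. Sums over scales run over integer powers of two, which we call dyadic.

Let $\mathcal T_h$ be a conforming shape-regular simplicial mesh with element diameters $h_K$. We assume that, for fixed $C_0\ge1$ and $0\le\vartheta<1$,
\begin{equation}\label{M}
h_{K'}\le C_0h_K\big(1+\dist(K,K')/h_K\big)^\vartheta\qquad\forall K,K'\in\mathcal T_h.
\end{equation}
This covers quasi-uniform meshes. It also covers the usual graded meshes, with $h_K$ comparable to $\max\{h^{1/(1-\vartheta)},h\dist(K,Z)^\vartheta\}$, where $Z$ is a set of corners, edges or faces. Let $h(x)$ be the least diameter of a closed element containing $x$. Then
\begin{equation}\label{M2}
h_K\le2C_0\,r\,(h(x)/r)^{1-\vartheta}\quad\text{if }r\ge h(x)\text{ and }K\text{ meets }B(x,r).
\end{equation}

Let $V_h$ be the Lagrange space of degree $k\ge1$, $I_h$ its nodal interpolation operator, and $V_h^0=V_h\cap H_0^1(\Omega)$. The method of \cite{DC} seeks $(y_h,z_h)\in V_h\times V_h^0$ with
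\begin{equation}\label{DC}
\begin{aligned}
(\nabla y_h,\nabla\psi)&=(f,\psi)&&\forall\psi\in V_h^0,\\
(y_h,v)+\gamma(y_h,v)_\Gamma-(\nabla z_h,\nabla v)&=(y_d,v)&&\forall v\in V_h.
\end{aligned}
\end{equation}
Here we allow $\gamma=0$. Denote the boundary nodes by $x_i$ and their basis functions by $\phi_i$. Put $h_i=h(x_i)$ and $m_i=\|\phi_i\|_\Gamma^2$. The boundary mass matrix ${\bf M}$ is spectrally equivalent to $\operatorname{diag}(m_i)$, and $m_i$ is comparable to $h_i^{d-1}$.

For $g\in L^2(\Omega)$, let $T_hg\in V_h^0$ be the Galerkin solution of $-\Delta z=g$. Define its flux vector by $q_i(g)=(g,\phi_i)-(\nabla T_hg,\nabla\phi_i)$, so that
\begin{equation}\label{green}
\sum_iq_i(g)v(x_i)=(g,v)-(\nabla T_hg,\nabla v)\qquad\forall v\in V_h.
\end{equation}
Let $S_h\bu\in V_h$ be the discrete harmonic function with boundary values $\bu$. Testing (\ref{DC}) with such functions gives $y_h=T_hf+S_h\bu$, where ${\bf H}\bu=\bq(y_d-T_hf)$ and
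\begin{equation}\label{H}
{\bf H}\bu=\bq(S_h\bu)+\gamma{\bf M}\bu,\qquad \bu^T{\bf H}\bu=\|S_h\bu\|^2+\gamma\|S_h\bu\|_\Gamma^2.
\end{equation}
One multiplication by the reduced Hessian ${\bf H}$ takes two discrete Poisson solves.

Fix a bounded function $\mu\ge0$ with positive integral and compact support in $\Omega$, for instance the indicator function of a ball. Let $G\in H_0^1(\Omega)$ solve $-\Delta G=\mu$, and set
\[
\kappa=-\partial G/\partial{\bf n},\qquad G_h=T_h\mu,\qquad \bk=(\kappa_i)=\bq(\mu).
\]
Thus $\kappa$ is the Poisson kernel integrated against $\mu$. The $\kappa_i$ need not be positive. The constants in $\lesssim$ and $\approx$ depend only on $\Omega$, $\mu$, $k$, $C_0$, $\vartheta$ and the shape regularity.

For a vector $\bq$ put $|\bq|_D^2=\sum_{x_i\in D}q_i^2/m_i$ and $|\bq|=|\bq|_\Gamma$. A box of dyadic size $\ell_Q=\ell\le1$ is a set $Q=p+[-\ell,\ell)^d$ with $p\in\ell\mathbb Z^d$. It is admissible if it contains a node $x_i$ with $\gamma+h_i\le\ell$. The preconditioner is the symmetric matrix ${\bf B}$ given by
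\begin{equation}\label{B}
\bq^T{\bf B}\bq=\frac{|\bq|^2}{1+\gamma}+\sum_{Q\text{ admissible}}\frac1{\ell_Q}\min_{c\in\mathbb R}|\bq-c\bk|_Q^2.
\end{equation}

For the analysis we use balls instead of boxes. For $x\in\Gamma$ let
\[
\osc(x,t)=\min_c|\bq-c\bk|_{B(x,t)},\qquad
N_\gamma(t)^2=t^{-d}\int_{\{x\in\Gamma:\ \gamma+h(x)\le t\}}\osc(x,t)^2\,ds.
\]
Suppose that $X\subset\Gamma$ is a family of points with $\gamma+h(y)\le t$, boundedly many in any ball of radius $t$. Averaging over $\Gamma\cap B(y,t)$ and using (\ref{M2}), we find for each $C_1$ a dyadic $C_2$ with
\begin{equation}\label{cover}
t^{-1}\sum_{y\in X}\osc(y,C_1t)^2\lesssim N_\gamma(C_2t)^2.
\end{equation}

\begin{lemma}\label{cost}
We have
\begin{equation}\label{balls}
\bq^T{\bf B}\bq\approx(1+\gamma)^{-1}|\bq|^2+\sum_tN_\gamma(t)^2.
\end{equation}
Once $\bk$ is known and the nodes are sorted into dyadic cells, ${\bf B}$ can be applied in $O(n_\Gamma)$ operations, where $n_\Gamma$ is the number of boundary nodes.
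\end{lemma}
\begin{proof}
The bound $\lesssim$ follows from (\ref{cover}). Conversely, each ball occurring in $N_\gamma(t)$ lies in an admissible box of size $\approx t$, unless $t\gtrsim1$. The scales $t\gtrsim1$ contribute $\lesssim(1+\gamma)^{-1}|\bq|^2$, since $N_\gamma(t)=0$ for $t<\gamma$.

Let $c_Q=|\bk|_Q^{-2}\sum_{x_i\in Q}q_i\kappa_i/m_i$, with $c_Q=0$ if $|\bk|_Q=0$. Then
\[
({\bf B}\bq)_i=\frac1{m_i}\Big(\frac{q_i}{1+\gamma}+\sum_{Q\ni x_i\text{ admissible}}\frac{q_i-c_Q\kappa_i}{\ell_Q}\Big).
\]
By (\ref{M2}), the number of admissible boxes is
\[
\lesssim\int_\Gamma\sum_{\ell\gtrsim h(x)}\ell^{1-d}\,ds\approx n_\Gamma.
\]
Each box consists of $2^d$ dyadic cells. The set of these cells is closed under passing to parents up to size one. An upward sweep through the cells computes all $c_Q$, and a downward sweep accumulates the sums over $Q\ni x_i$.
\end{proof}

\section{Harmonic functions near the boundary}\label{S3}
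We first recall three known results. Part (i) follows from \cite{JK95} by scaling, with $U$ a coordinate cylinder intersected with $\Omega$. Part (ii) is the boundary Harnack principle \cite{JK82}. Part (iii) collects Dahlberg's estimates for harmonic measure \cite{Dahlberg}.

\begin{lemma}\label{known}
There are a dyadic $r_0<1$ and $\lambda,\alpha\in(0,1)$ such that $\mu=0$ on $\{\rho<2r_0\}$ and the following hold for $x\in\Gamma$ and $r\le r_0$.

(i) There is a Lipschitz domain $U=U(x,r)$ with $\Omega\cap B(x,2\lambda r)\subset U\subset\Omega\cap B(x,r/2)$ such that every $\psi\in H_0^1(U)$ with $\Delta\psi\in L^2(U)$, extended by zero, satisfies
\[
r^{-1}\|\nabla\psi\|+r^{-3/4}|\psi|_{5/4}\lesssim\|\Delta\psi\|_U.
\]

(ii) If $v\in C(\overline U)$ is nonnegative, harmonic in $U$ and zero on $\Gamma\cap\partial U$, then $v/G$ has a limit $c$ at $x$. For $y\in\Omega\cap B(x,\lambda r)$,
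\[
v(y)\approx cG(y),\qquad |v(y)-cG(y)|\lesssim c\,(|y-x|/r)^\alpha G(y).
\]

(iii) The quantity $\omega(x,r)=\|\kappa\|_{\Gamma\cap B(x,r)}$ satisfies $\omega(x,2r)\lesssim\omega(x,r)$ and
\begin{equation}\label{dahl}
\omega(x,r)\approx r^{(1-d)/2}\int_{\Gamma\cap B(x,r)}\kappa\,ds\approx r^{(d-3)/2}\av G_{x,r}.
\end{equation}
\end{lemma}
Part (iii) extends to all $r\lesssim1$. Decreasing $r_0$ and $\lambda$, we may assume two more properties for $r\le r_0$. First, the exterior of $\Omega$ contains a cone with vertex $x$ that occupies a fixed fraction $\sigma>0$ of $\partial B(x,r)$. Second, $\Omega\cap B(x,\lambda r)$ is a half ball if $r\le\dist(x,\Sigma)$.

\begin{theorem}\label{decay}
Let $x\in\Gamma$ and $r\le r_0$, and let $w\in H^1(\Omega\cap B(x,r))$ be harmonic and vanish on $\Gamma\cap B(x,r)$. There is a number $c$ with $|c|\av G_r\lesssim\av w_r$ such that, for $0<\theta\le1$,
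\begin{align}
\av{w-cG}_{\theta r}&\lesssim\theta^\alpha\av w_r\,\av G_{\theta r}/\av G_r,\label{d1}\\
\av{w-cG}_{\theta r}&\lesssim\theta^{1+\sigma}\av w_r.\label{d2}
\end{align}
If $r\le\dist(x,\Sigma)$, then (\ref{d2}) holds with the exponent $2$.
\end{theorem}
\begin{proof}
Extend all functions by zero. Then $w^\pm$ are continuous and subharmonic, so $|w|\lesssim\av w_r$ on $B(x,r/2)$. In $U(x,r)$, write $w$ as the difference of the harmonic functions with boundary values $w^\pm$. Applying Lemma \ref{known}(ii) to both gives the limit $c$ of $w/G$ at $x$, the bound for $c$, and (\ref{d1}).

Put $v=w-cG$, so that $\av v_r\lesssim\av w_r$ and $v/G\to0$ at $x$. For $t\le r/2$ let
\[
M_\pm(t)=\sup_{B(x,t/2)}v^\pm,\qquad J_\pm(t)=\int_{B(x,t)}\frac{|\nabla v^\pm|^2}{|y-x|^{d-2}}\,dy.
\]
Let $v_1,v_2$ be harmonic in $U(x,t)$ with boundary values $v^+,v^-$. Since $v=v_1-v_2$, the quotients $v_1/G$ and $v_2/G$ have the same limit at $x$. By Lemma \ref{known}(ii), $v_1\approx v_2$ in $\Omega\cap B(x,\lambda t)$. The maximum principle now gives
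\begin{equation}\label{balance}
\sup_{B(x,\lambda t)}|v|\lesssim\min\{M_+(t),M_-(t)\}\lesssim\big(J_+(t)J_-(t)\big)^{1/4}.
\end{equation}
The last step uses $M_\pm^2\lesssim J_\pm$. This follows from subharmonicity and the Poincar\'e inequality, since $v^\pm$ vanish on a cone.

We bound the product by the argument of Alt, Caffarelli and Friedman \cite{ACF}; see \cite[Chapter 12]{CS}. Their estimates are
\[
J_\pm(r/2)\lesssim\av v_r^2,\qquad tJ_\pm'(t)\ge2a_\pm(t)J_\pm(t)\quad\text{for a.e. }t,
\]
where $a_\pm(t)$ is the characteristic constant of the set $\{v^\pm>0\}\cap\partial B(x,t)$. By Friedland and Hayman \cite{FH}, a set occupying the fraction $s$ of a sphere has characteristic constant at least $2(1-s)$. Our two sets are disjoint and omit the exterior cone, so $a_++a_-\ge2+2\sigma$. Integration gives
\[
J_+(t)J_-(t)\lesssim(t/r)^{4+4\sigma}\av w_r^4.
\]
With (\ref{balance}), this proves (\ref{d2}) for $\theta\le\lambda/2$. For larger $\theta$ it is immediate.

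If $r\le\dist(x,\Sigma)$, the odd reflections of $v$ and $G$ are harmonic in $B(x,\lambda r)$. Since $v/G\to0$, we have $\nabla v(x)=0$, and Taylor's formula gives the exponent $2$.
\end{proof}

\section{Local finite element estimates}\label{S4}
We transfer Theorem \ref{decay} to finite element functions one scale at a time, following the scheme that Avellaneda and Lin \cite{AL} introduced in homogenization. Put
\[
\epsilon(x,r)=(h(x)/r)^\delta,\qquad\delta=(1-\vartheta)/4.
\]
Let $\Lambda\ge1$ be so large that, for $r\ge\Lambda h(x)$, all elements meeting $B(x,r)$ have diameter at most $r/16$. We shall enlarge $\Lambda$ finitely many times. This does not change constants already obtained.

For $v\in V_h$ and $\eta\in W^{2,\infty}(K)$ we have the superapproximation estimate
\begin{equation}\label{super}
\|\nabla(\eta v-I_h(\eta v))\|_K\lesssim h_K\big(\|\nabla\eta\|_{L^\infty(K)}\|\nabla v\|_K+\|\nabla^2\eta\|_{L^\infty(K)}\|v\|_K\big).
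\end{equation}
To see it, write $\eta v=(\eta-\bar\eta)(v-\bar v)+\bar v\eta+\bar\eta(v-\bar v)$, where bars denote means on $K$. Take $\eta=\zeta^2$ with $\zeta\ge0$ continuous and piecewise linear. The inverse inequality and Young's inequality then give, as in \cite{DGS},
\begin{equation}\label{cacc}
\|\zeta\nabla v\|^2\le2(\nabla v,\nabla I_h(\zeta^2v))+C\|v\nabla\zeta\|^2.
\end{equation}
Choosing for $\zeta$ the piecewise linear interpolant of $\rho$, we obtain
\begin{equation}\label{cacc2}
\|(\rho+h)\nabla S_h\bu\|\lesssim\|S_h\bu\|.
\end{equation}
We also use Hardy's inequality $\|v/\rho\|\lesssim\|\nabla v\|$ on $H_0^1(\Omega)$.

\begin{lemma}\label{approx}
Let $x\in\Gamma$ and $\Lambda h(x)\le r\le r_0$. Suppose that $w_h\in V_h^0$ satisfies $(\nabla w_h,\nabla\phi)=(g,\phi)$ for all $\phi\in V_h^0$ supported in $B(x,r)$. Then
\begin{equation}\label{cacc3}
r\av{\nabla w_h}_{3r/4}\lesssim\av{w_h}_r+r\av{\rho g}_r.
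\end{equation}
Moreover, there is a harmonic $w\in H^1(\Omega\cap B(x,\lambda r))$, vanishing on $\Gamma$, with
\begin{equation}\label{harm}
\av{w_h-w}_{\lambda r}\lesssim\epsilon(x,r)\av{w_h}_r+r\av{\rho g}_r.
\end{equation}
\end{lemma}
\begin{proof}
In (\ref{cacc}), take a cutoff $\zeta$ that equals one on $B(x,3r/4)$ and is supported in $B(x,r)$. By Hardy's inequality,
\[
(g,I_h(\zeta^2w_h))\lesssim r^{d/2}\av{\rho g}_r\big(\|\zeta\nabla w_h\|+\|w_h\nabla\zeta\|\big),
\]
and (\ref{cacc3}) follows.

Let $w$ be harmonic in $U=U(x,r)$ with $e=w_h-w\in H^1_0(U)$. Let $\psi\in H_0^1(U)$ solve $-\Delta\psi=e$, and let $\psi_h\in V_h^0$ be the Scott--Zhang interpolant \cite{ScZ} of its extension by zero. It is supported in $B(x,3r/4)$. By Lemma \ref{known}(i) and (\ref{M2}),
\[
\|\nabla(\psi-\psi_h)\|\lesssim\epsilon(x,r)\,r\|e\|_U,\qquad\|\psi_h/\rho\|\lesssim r\|e\|_U.
\]
Since $\|e\|_U^2=(\nabla w_h,\nabla(\psi-\psi_h))+(g,\psi_h)$, estimate (\ref{harm}) follows from (\ref{cacc3}).
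\end{proof}

The next lemma bounds the relative error of $G_h$ at every scale. It takes the place of a discrete maximum principle.

\begin{lemma}\label{relative}
For $x\in\Gamma$ and $h(x)\le r\le1$, we have $\av{G_h-G}_{x,r}\lesssim\epsilon(x,r)\av G_{x,r}$.
\end{lemma}
\begin{proof}
Since $G\in H^{5/4}(\Omega)$ \cite{JK95}, C\'ea's lemma and (\ref{M2}) give $\|G_h-G\|\lesssim h(x)^\delta$. This settles the case $r\gtrsim1$.

Let $r_n=\theta^nr_0$ with $\theta\le\lambda$ to be chosen, and $\epsilon_n=\epsilon(x,r_n)$. We construct numbers $b_n$, starting with $b_0=1$, and put $d_n=\av{G_h-b_nG}_{r_n}/\av G_{r_n}$. Thus $d_0\lesssim\epsilon_0$.

Suppose that $r_n\ge\Lambda h(x)$ and $d_n+|b_n-1|\le1$. Lemma \ref{approx} with $g=0$ gives a harmonic $w$ with $\av{G_h-w}_{\lambda r_n}\lesssim\epsilon_n\av G_{r_n}$. Apply (\ref{d1}) to $w-b_nG$ at radius $\lambda r_n$, and set $b_{n+1}=b_n+c$. Using Lemma \ref{known}(iii), we get
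\[
|b_{n+1}-b_n|\le C(d_n+\epsilon_n),\qquad d_{n+1}\le C\theta^\alpha d_n+C_\theta\epsilon_n.
\]
Fix $\theta$ with $C\theta^\alpha\le1/2$. The $\epsilon_n$ increase geometrically, so these inequalities imply $d_n+|b_n-1|\le C'\epsilon_n$, with $C'$ independent of $\Lambda$. If $C'\Lambda^{-\delta}\le1$, the construction continues as long as $r_n\ge\Lambda h(x)$. This proves the assertion at those radii. Every other radius under consideration is comparable to a larger $r_n$ or to one.
\end{proof}

From now on we assume $\Lambda\max_Kh_K\le r_0$. If this fails, (\ref{M}) gives $\min_Kh_K\gtrsim1$. The number of elements and of scales is then bounded, and Theorems \ref{flux}, \ref{main} and \ref{block} follow from inverse inequalities.

\begin{lemma}\label{weights}
For $\Lambda$ large enough, $x\in\Gamma$ and $\Lambda h(x)\le r\lesssim1$,
\begin{equation}\label{w1}
\av{G_h}_{x,r}\approx\av G_{x,r},\qquad|\bk|_{B(x,r)}\approx\omega(x,r).
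\end{equation}
For $h(x)\le r\lesssim1$,
\begin{equation}\label{w2}
\|\nabla G_h\|^2_{\Omega\cap B(x,r)}+\|G_h/\rho\|^2_{\Omega\cap B(x,r)}\lesssim r\,\omega(x,r)^2.
\end{equation}
\end{lemma}
\begin{proof}
The first equivalence follows from Lemma \ref{relative}. Estimate (\ref{w2}) follows from (\ref{cacc3}) on a larger ball, Hardy's inequality with a cutoff, and (\ref{dahl}). For $r\gtrsim1$ one uses $\|\nabla G_h\|\lesssim1$ instead.

Since $\kappa_i=-(\nabla G_h,\nabla\phi_i)$, (\ref{w2}) gives $\kappa_i^2/m_i\lesssim\omega(x_i,h_i)^2$. The balls $B(x_i,h_i)$ have bounded overlap, so $|\bk|_{B(x,r)}\lesssim\omega(x,r)$.

For the converse we may assume $r\le r_0$. Let $\chi\ge0$ be a smooth cutoff that equals one on $B(x,r/4)$ and is supported in $B(x,r/2)$. By (\ref{green}),
\[
\sum_i\kappa_i\chi(x_i)=\int_\Gamma\kappa\chi\,ds+(G_h-G,\Delta\chi)+(\nabla G_h,\nabla(\chi-I_h\chi)).
\]
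The first term on the right is $\gtrsim r^{(d-1)/2}\omega(x,r)$. By Lemma \ref{relative} and (\ref{w2}), the other two are bounded by $C\epsilon(x,r)$ times this quantity. The left side is $\lesssim r^{(d-1)/2}|\bk|_{B(x,r)}$. Taking $\Lambda$ large completes the proof.
\end{proof}

\section{Stability of the discrete normal derivative}\label{S5}
Fix $g\in L^2(\Omega)$. For $x\in\Gamma$ define
\[
e(x,r)=\min_c\av{T_hg-cG_h}_{x,r},\qquad E(r)^2=r^{-3}\int_{\{x\in\Gamma:\ h(x)\le r\}}e(x,r)^2\,ds,
\]
and let $c(x,r)$ be a minimizer.

\begin{lemma}\label{volume}
We have $\sum_rE(r)^2\lesssim\|g\|^2$.
\end{lemma}
\begin{proof}
The scales $r\ge r_0$ are controlled by $\|T_hg\|\lesssim\|g\|$. Let $\Lambda h(x)\le r\le r_0$. Apply Lemma \ref{approx} to $w_h=T_hg-c(x,r)G_h$, and Theorem \ref{decay} to the resulting $w$. The splitting
\[
w_h-cG_h=(w_h-w)+(w-cG)+c(G-G_h)
\]
and Lemma \ref{relative} give, for $\theta\le\lambda$,
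\[
e(x,\theta r)\le\big(C\theta^{1+\sigma}+C_\theta\epsilon(x,r)\big)e(x,r)+C_\theta r\av{\rho g}_{x,r}.
\]
If $r\le\dist(x,\Sigma)$, the exponent $1+\sigma$ may be replaced by $2$. Put $\nu=\min\{\sigma/2,1/8\}$. Choose first a small dyadic $\theta$ and then a large $\Lambda$. The factor in parentheses is then at most $\theta^{1+\nu}$ in general, and at most $\theta^{7/4}$ if $r\le\dist(x,\Sigma)$.

We iterate from $r_0$. The boundedly many scales between $h(x)$ and $\Lambda h(x)$ cost only a constant. For dyadic $r\in[h(x),r_0]$ we get
\begin{equation}\label{iter}
e(x,r)\lesssim\sum_{r\le R\le r_0}\Big(\frac sR\Big)^{1+\nu}\Big(\frac rs\Big)^{7/4}a(x,R).
\end{equation}
Here $s=s(x)$ is the point of $[r,R]$ nearest to $\dist(x,\Sigma)$, $a(x,R)=R\av{\rho g}_{x,R}$ for $R<r_0$, and $a(x,r_0)=\|g\|$.

For $t\le R$, the points of $\Gamma\cap B(y,R)$ within distance $t$ of $\Sigma$ have surface measure $\lesssim tR^{d-2}$. Since $3+2\nu<7/2$, the square of the kernel in (\ref{iter}) has integral over $\Gamma\cap B(y,R)$ at most
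\[
CR^{d-1}\sum_{r\le t\le R}(t/R)^{3+2\nu}(r/t)^{7/2}\lesssim R^{d-1}(r/R)^{3+2\nu}.
\]
On this set, $\av{\rho g}_{x,R}\lesssim\av{\rho g}_{y,2R}$. Cover $\Gamma$ by such balls with bounded overlap and use Minkowski's inequality in (\ref{iter}). This yields
\[
E(r)\lesssim r^\nu\|g\|+\sum_{R\ge r}(r/R)^\nu R^{-1}\|\rho g\|_{\{\rho<2R\}}.
\]
Finally, $\sum_RR^{-2}\|\rho g\|^2_{\{\rho<2R\}}\lesssim\|g\|^2$. Young's inequality for sequences gives the assertion.
\end{proof}

\begin{theorem}\label{flux}
For $g\in L^2(\Omega)$, the vector $\bq=\bq(g)$ satisfies
\[
|\bq|^2+\sum_tN_0(t)^2\lesssim\|g\|^2.
\]
\end{theorem}
\begin{proof}
Let $t_i$ be the least dyadic number with $t_i\ge\Lambda h_i$, and put $p_i=q_i-c(x_i,t_i)\kappa_i$. The definition of the flux and the inverse inequality give
\[
p_i^2/m_i\lesssim h_i\|g\|^2_{\supp\phi_i}+h_i^{d-3}e(x_i,t_i)^2.
\]
Let $g_r^2=\sum_{t_i=r}\|g\|^2_{\supp\phi_i}$, so that $\sum_rg_r^2\lesssim\|g\|^2$. We claim that
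\begin{equation}\label{group}
\sum_{t_i=r}\frac{p_i^2}{m_i}+\sum_{t_i\le r}\frac{\kappa_i^2}{m_i}\,\frac{e(x_i,4r)^2}{\av G_{x_i,r}^2}\lesssim r\big(E(8r)^2+g_r^2\big).
\end{equation}
Cover the nodes with $t_i\le r$ by balls $B(y,r)$ of bounded overlap, centered at such nodes. In each ball, boundedly many nodes have $t_i=r$. Moreover, $|\bk|_{B(y,r)}^2\lesssim r^{d-3}\av G_{x_i,r}^2$ for all its nodes, by (\ref{w1}) and (\ref{dahl}). Apart from the terms with $g$, the ball therefore contributes at most
\[
Cr^{d-3}e(y,5r)^2\lesssim r^{-2}\int_{\Gamma\cap B(y,r)}e(x,8r)^2\,ds.
\]
This proves (\ref{group}).

Now let $t\le1$, $h(x)\le t$ and $x_i\in B(x,t)$. By (\ref{M2}), $t_i\le T=C_1t$ for a fixed dyadic $C_1$. Compare the minimizers on the successive balls
\[
B(x_i,t_i),\ B(x_i,2t_i),\ \dots,\ B(x_i,T),\ B(x,2T).
\]
By (\ref{w1}), the step starting from radius $r$ changes the minimizer by at most $Ce(x_i,4r)/\av G_{x_i,r}$. Hence
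\begin{equation}\label{tele}
|q_i-c(x,2T)\kappa_i|\lesssim|p_i|+|\kappa_i|\sum_{t_i\le r\le T}\frac{e(x_i,4r)}{\av G_{x_i,r}}.
\end{equation}
The right side does not depend on $x$, and each node occurs for a set of $x$ of measure $\lesssim t^{d-1}$. Minkowski's inequality and (\ref{group}) give
\[
N_0(t)\lesssim\sum_{r\le C_1t}(r/t)^{1/2}\big(E(8r)+g_r\big).
\]
By Lemma \ref{volume}, $\sum_{t\le1}N_0(t)^2\lesssim\|g\|^2$.

For $t=1$, (\ref{tele}) holds at all nodes, and $|c(x,2T)|\lesssim\|T_hg\|\lesssim\|g\|$. Thus $|\bq|\lesssim\|g\|$, which also bounds the scales $t>1$.
\end{proof}

\begin{remark}
The solution of (\ref{DC}) satisfies $\gamma{\bf M}\bu=\bq(y_d-y_h)$. Theorem \ref{flux} is therefore the counterpart, for nonconvex polytopes and graded meshes, of the $H^{1/2}(\Gamma)$ stability of the discrete control in \cite{DC}.
\end{remark}

\section{Analysis of the preconditioner}\label{S6}
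For $\eta\in C(\overline\Omega)$ and $v\in V_h$ put
\begin{equation}\label{F}
F(\eta,v)=(\mu,I_h(\eta v))+(\nabla I_h(\eta G_h),\nabla v)-(\nabla G_h,\nabla I_h(\eta v)).
\end{equation}
By (\ref{green}),
\begin{equation}\label{comm}
\sum_i\eta(x_i)\kappa_iv(x_i)+(\nabla I_h(\eta G_h),\nabla v)=F(\eta,v).
\end{equation}

\begin{theorem}\label{main}
Let $\Omega$ be a Lipschitz polytope and $\mathcal T_h$ a shape-regular simplicial mesh satisfying (\ref{M}). There is a constant $C$, depending only on $\Omega$, $\mu$, $k$, $C_0$, $\vartheta$ and the shape regularity, such that for all $\gamma\ge0$ and all $\bq$,
\[
C^{-1}\bq^T{\bf H}^{-1}\bq\le\bq^T{\bf B}\bq\le C\,\bq^T{\bf H}^{-1}\bq.
\]
\end{theorem}
\begin{proof}
We first prove the upper bound. Write $\bq={\bf H}\bu=\bq(S_h\bu)+\gamma{\bf M}\bu$. By Theorem \ref{flux} and (\ref{balls}), the form (\ref{B}) of the first summand is $\lesssim\|S_h\bu\|^2$. Admissible boxes have size at least $\gamma$, so the form of the second summand is $\lesssim\gamma|{\bf M}\bu|^2\approx\gamma\|S_h\bu\|_\Gamma^2$. By (\ref{H}), the sum is $\lesssim\bu^T{\bf H}\bu=\bq^T{\bf H}^{-1}\bq$.

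For the lower bound, fix $\bq$ and put $b^2=\bq^T{\bf B}\bq$. It suffices to show that
\begin{equation}\label{dual}
\bu^T\bq\lesssim b\,(\bu^T{\bf H}\bu)^{1/2}\qquad\forall\bu.
\end{equation}
For $\gamma>1$ this follows from the first term of (\ref{B}). Let $\gamma\le1$. We construct a function $\eta$ with $q_i$ close to $\eta(x_i)\kappa_i$.

The function $\tau(p)=\min_{y\in\Gamma}(|p-y|+\gamma+\Lambda h(y))$ is 1-Lipschitz, and $h\lesssim\tau$ by (\ref{M}). Choose a maximal disjoint family of balls $B(p_a,r_a/20)$ with $p_a\in\overline\Omega$ and $r_a=\tau(p_a)$. The balls $B(p_a,r_a/4)$ cover $\overline\Omega$, and the balls $D_a=B(p_a,r_a/2)$ have bounded overlap. Let $\chi_a\ge0$ be a partition of unity on $\overline\Omega$ subordinate to the $D_a$, with $|\nabla\chi_a|\lesssim r_a^{-1}$.

Let $y_a\in\Gamma$ attain the minimum in $\tau(p_a)$. Then $r_a\ge\gamma+\Lambda h(y_a)$ and $D_a\subset B(y_a,2r_a)$. Let $c_a$ minimize $|\bq-c\bk|_{B(y_a,2r_a)}$, and set
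\[
\eta=\sum_ac_a\chi_a,\qquad o_a=\osc(y_a,C_1r_a),
\]
with a large constant $C_1$. By (\ref{cover}) and (\ref{balls}),
\begin{equation}\label{oa}
\sum_ar_a^{-1}o_a^2\lesssim b^2.
\end{equation}
A node $x_i\in D_a$ has $r_a\approx\tau(x_i)\lesssim\gamma+h_i$. Therefore
\begin{equation}\label{resid}
\sum_i\frac{(q_i-\eta(x_i)\kappa_i)^2}{(\gamma+h_i)m_i}\lesssim\sum_ar_a^{-1}|\bq-c_a\bk|_{D_a}^2\lesssim b^2.
\end{equation}
Put $v=S_h\bu$. We have $\sum_i(\gamma+h_i)m_iu_i^2\lesssim\bu^T{\bf H}\bu$, and the second term of (\ref{comm}) vanishes because $v$ is discrete harmonic. So (\ref{dual}) follows from (\ref{resid}) once we prove
\begin{equation}\label{Fb}
|F(\eta,v)|\lesssim b\|v\|.
\end{equation}

The values of $\tau$ on one element are comparable. If $D_a$ and $D_{a'}$ meet the same element, then $r_a\approx r_{a'}$ and $B(y_{a'},2r_{a'})\subset B(y_a,C_1r_a)$. Compare $c_a$ and $c_{a'}$ with the minimizer on the latter ball. By (\ref{w1}) and doubling, $|c_a-c_{a'}|\lesssim o_a/\omega(y_a,r_a)$. Thus
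\[
|\nabla\eta|\lesssim\frac{o_a}{r_a\,\omega(y_a,r_a)}\qquad\text{on all elements meeting }D_a.
\]
Together with (\ref{w2}) and (\ref{oa}), this gives
\begin{equation}\label{grad}
\sum_K\|\nabla\eta\|^2_{L^\infty(K)}\big(\|\nabla G_h\|_K^2+\|G_h/\rho\|_K^2\big)\lesssim b^2.
\end{equation}
The contribution of $K$ to the last two terms of (\ref{F}) does not change if a constant is subtracted from $\eta$. By the inverse inequality, it is bounded by
\[
C\|\nabla\eta\|_{L^\infty(K)}\big(\|G_h/\rho\|_K\|(\rho+h)\nabla v\|_K+\|\nabla G_h\|_K\|v\|_K\big).
\]
By (\ref{cacc2}) and (\ref{grad}), the sum over $K$ is $\lesssim b\|v\|$. On the elements meeting $\supp\mu$, only indices with $r_a\approx1$ occur, and for these $|c_a|\lesssim|\bq|\lesssim b$. This bounds the first term of (\ref{F}) and proves (\ref{Fb}).
\end{proof}

\begin{remark}
Consequently, conjugate gradients with the preconditioner ${\bf B}$ reduce the algebraic error in $y_h$ by a factor $\varepsilon<1$ with $O(\log(2/\varepsilon))$ discrete Poisson solves, uniformly in the mesh size and in $\gamma\ge0$. The error is measured in the norm $(\|\cdot\|^2+\gamma\|\cdot\|_\Gamma^2)^{1/2}$, which is also the norm of the error estimates in \cite{DC}.
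\end{remark}

We next identify the control space. Let $W$ consist of the $q\in L^2(\Gamma)$ for which
\[
\|q\|_W^2=\|q\|_\Gamma^2+\sum_{t\le1}t^{-d}\int_\Gamma\min_c\|q-c\kappa\|^2_{\Gamma\cap B(x,t)}\,ds(x)
\]
is finite. With $1$ in place of $\kappa$, this would be an equivalent norm on $H^{1/2}(\Gamma)$.

\begin{theorem}\label{cont}
On every Lipschitz polytope,
\[
W=\{\partial z/\partial{\bf n}:\ z\in H_0^1(\Omega),\ \Delta z\in L^2(\Omega)\},
\]
and $\|q\|_W$ is equivalent to the least $\|\Delta z\|$ among such $z$ with $\partial z/\partial{\bf n}=q$. For fixed $f$ and $\gamma>0$, $W$ is the set of optimal controls of (\ref{P}) as $y_d$ ranges over $L^2(\Omega)$.
\end{theorem}
\begin{proof}
Let $z\in H_0^1(\Omega)$ and $g=-\Delta z\in L^2(\Omega)$. Then $q=-\partial z/\partial{\bf n}\in L^2(\Gamma)$ \cite{JK95}. Take quasi-uniform meshes with size tending to zero. For $\chi\in C_0^\infty(B(x,t))$, (\ref{green}) shows that
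\[
\sum_iq_i(g)\chi(x_i)\to(q,\chi)_\Gamma,\qquad\sum_i\kappa_i\chi(x_i)\to(\kappa,\chi)_\Gamma,
\]
while $\limsup\sum_im_i\chi(x_i)^2\lesssim\|\chi\|_\Gamma^2$. For fixed $x$ and $t$, the minimizers in $\osc(x,t)$ stay bounded, by (\ref{w1}) and Theorem \ref{flux}. Hence
\[
\min_c\|q-c\kappa\|_{\Gamma\cap B(x,t)}\lesssim\liminf\osc(x,t).
\]
Fatou's lemma and Theorem \ref{flux} give $\|q\|_W\lesssim\|g\|$.

Conversely, let $q\in W$ and $0<\varepsilon<1$. Construct $\eta$ as in the preceding proof, with $\tau=\rho+\varepsilon$ and with $q,\kappa$ in place of $\bq,\bk$. Estimate (\ref{w2}) holds for $G$ at all scales, by the Caccioppoli and Hardy inequalities. So (\ref{resid}) and (\ref{grad}) become
\[
\varepsilon^{-1}\|q-\eta\kappa\|_\Gamma^2+\int_\Omega|\nabla\eta|^2\big(|\nabla G|^2+G^2/\rho^2\big)\,dx\lesssim\|q\|_W^2.
\]
A harmonic $v\in H^1(\Omega)$ satisfies $\|\rho\nabla v\|\lesssim\|v\|$, and therefore
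\[
(\eta\kappa,v)_\Gamma=(\mu,\eta v)+(\nabla\eta,G\nabla v-v\nabla G)\lesssim\|q\|_W\|v\|.
\]
Let $\varepsilon\to0$. The Riesz theorem gives $g$ with $\|g\|\lesssim\|q\|_W$ and $(g,v)=(q,v)_\Gamma$ for all such $v$. The solution $z\in H_0^1(\Omega)$ of $\Delta z=g$ has normal derivative $q$.

Every optimal control lies in $W$ by the optimality condition. Given $u\in W$, let $y\in L^2(\Omega)$ be its state and choose $z$ with $\partial z/\partial{\bf n}=\gamma u$. Then $u$ is optimal for $y_d=y+\Delta z$.
\end{proof}

\section{A preconditioner for the coupled system}\label{S7}
In this section the mesh is quasi-uniform and $h=\max_Kh_K$. The system (\ref{DC}) has the symmetric matrix
\[
\mathcal A=\begin{pmatrix}{\bf M}_\gamma&-{\bf A}^T\\-{\bf A}&0\end{pmatrix},
\]
where ${\bf M}_\gamma$ represents $(\cdot,\cdot)+\gamma(\cdot,\cdot)_\Gamma$ on $V_h$. Its diagonal ${\bf D}_\gamma$ is spectrally equivalent to it, uniformly in $\gamma$. The Schur complement ${\bf A}{\bf M}_\gamma^{-1}{\bf A}^T$ induces on $V_h^0$ the norm
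\[
\en z_\gamma=\sup_{v\in V_h}\frac{(\nabla z,\nabla v)}{(\|v\|^2+\gamma\|v\|_\Gamma^2)^{1/2}}.
\]

We use an additive multilevel method \cite{BPX} on Cartesian grids that do not resolve the boundary, as in \cite{KY}. B-splines multiplied by a weight appear as trial functions in \cite{HRW}; here the weight is $G_h$. For dyadic $\ell\in[h,1]$, consider the tensor product cubic B-splines $\beta$ on the grid $\ell\mathbb Z^d$. Let $Q_\beta$ be the cube of side $12\ell$ concentric with $\supp\beta$. We take the following functions $\psi\in V_h^0$ with weights $w_\psi$:
\begin{enumerate}
\item[(a)] the nodal basis of $V_h^0$, with weight $h^{d-4}$;
\item[(b)] $I_h\beta$ for $\supp\beta\subset\overline\Omega$, with weight $\ell^{d-4}$;
\item[(c)] $I_h(\beta G_h)$ for $\ell\le\gamma$ and $\supp\beta\cap\Gamma\ne\emptyset$, with weight $w_\beta=\ell^{-4}\|G_h\|^2_{\Omega\cap Q_\beta}$, omitting those with $w_\beta=0$.
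\end{enumerate}
Identifying functions with their coefficient vectors, put ${\bf P}=\sum_\psi w_\psi^{-1}\psi\psi^T$.

\begin{theorem}\label{block}
On a Lipschitz polytope with a quasi-uniform mesh, the eigenvalues of $\operatorname{diag}({\bf D}_\gamma^{-1},{\bf P})\mathcal A$ have modulus in $[C^{-1},C]$, with $C$ independent of $h$ and $\gamma\ge0$. Once $G_h$ is known, the preconditioner can be applied in $O(\dim V_h)$ operations.
\end{theorem}
\begin{proof}
Each node meets boundedly many splines of the finest level. The other levels are reached by the refinement equation, and there are $O(h^{-d})$ splines in all. This gives the operation count.

With the exact blocks ${\bf M}_\gamma$ and ${\bf A}{\bf M}_\gamma^{-1}{\bf A}^T$, the preconditioned eigenvalues are $1$ and $(1\pm\sqrt5)/2$ \cite{MGW}. So it suffices to prove
\begin{equation}\label{frame}
\en z_\gamma^2\approx z^T{\bf P}^{-1}z=\min\Big\{\sum w_\psi d_\psi^2:\ z=\sum d_\psi\psi\Big\}.
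\end{equation}

\emph{Step 1: the case $\gamma=0$.} For family (a), the bound $\lesssim$ is the inverse inequality $\en z_0\lesssim h^{-2}\|z\|$. Let $s=\sum_\ell s_\ell$, where $s_\ell$ is a combination of the splines of level $\ell$ in (b). For $\ell\le\ell'$,
\[
|(\nabla^2s_\ell,\nabla^2s_{\ell'})|\lesssim|s_\ell|_1|s_{\ell'}|_3\lesssim(\ell/\ell')\,\ell^{-2}\|s_\ell\|\,\ell'^{-2}\|s_{\ell'}\|.
\]
Hence $|s|_2^2\lesssim\sum_\ell\ell^{-4}\|s_\ell\|^2$. Since $s\in H_0^2(\Omega)$ is a spline on a grid of size $\approx h$, we have $\|s-I_hs\|+h|s-I_hs|_1\lesssim h^2|s|_2$. Integration by parts then gives $\en{I_hs}_0\lesssim|s|_2$. This proves $\lesssim$ in (\ref{frame}).

Conversely, let $z\in V_h^0$, and let $g\in V_h$ satisfy $(g,v)=(\nabla z,\nabla v)$ for all $v\in V_h$. Then $\|g\|=\en z_0$. Extend $z$ and $g$ by zero to a fixed ball $D$ containing all relevant cubes $Q_\beta$, and let $\hat z\in H^2(D)\cap H_0^1(D)$ solve $-\Delta\hat z=g$. The function $z$ is the Ritz projection of $\hat z$ onto
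\[
\{v\in H_0^1(D):\ v|_\Omega\in V_h\}.
\]
This space approximates functions in $H^2(D)\cap H^1_0(D)$ to order $h$ in $H^1$: add to such a function an $H_0^1(D)$ extension of its interpolation error on $\Omega$. By duality, $\|z-\hat z\|_D\lesssim h^2\|g\|$.

Let $Y_\ell^2=\sum_\beta\min_{p\in P_3}\|z-p\|_{Q_\beta}^2$, summed over the splines of level $\ell$ whose support meets $\Omega$. The characterization of $H^2=B^2_{2,2}$ by local polynomial approximation \cite{DP}, applied to $\hat z$, gives
\[
\sum_{h\le\ell\le1}\ell^{-4}Y_\ell^2\lesssim\|g\|^2.
\]
A local $L^2$-stable spline quasi-interpolant of $z$ has error $\lesssim Y_\ell$ \cite{DP}. If $\supp\beta$ meets $\Gamma$, then $z$ vanishes on a ball of radius $\approx\ell$ in $Q_\beta$, so $\|z\|_{Q_\beta}\lesssim\min_p\|z-p\|_{Q_\beta}$. We may therefore delete all splines not in (b), and obtain $s^\ell$ with $\|z-s^\ell\|\lesssim Y_\ell$.

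Here $s^1=0$, and $s^\ell-s^{2\ell}$ is a combination of the splines of level $\ell$ in (b). At the finest level, $\|z-I_hs^\ell\|\lesssim h^2\|g\|$, and we expand this remainder in family (a). The stability of the B-spline and nodal bases gives $\gtrsim$ in (\ref{frame}).

\emph{Step 2: the bound $\lesssim$ for all $\gamma$.} Since $\en\cdot_\gamma\le\en\cdot_0$, only family (c) remains. Let $\ell_1$ be the least dyadic number with $\ell_1\ge\Lambda h$. The boundedly many levels below $\ell_1$ are handled by the inverse inequality. For the other splines in (c), choose $x_\beta\in\Gamma\cap\supp\beta$. By Lemma \ref{weights},
\begin{equation}\label{wb}
w_\beta\approx\ell^{-1}\omega(x_\beta,\ell)^2\approx\ell^{-1}|\bk|^2_{B(x_\beta,5d\ell)}.
\end{equation}
Let $\eta=\sum d_\beta\beta$ be a combination of these splines, and let $Z_\ell^2$ be the sum of $w_\beta d_\beta^2$ over level $\ell$. We claim that
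\begin{equation}\label{Fc}
|F(\eta,v)|\lesssim\Big(\sum_\ell Z_\ell^2\Big)^{1/2}\|v\|\qquad\forall v\in V_h.
\end{equation}

The term with $\mu$ in (\ref{F}) involves only levels $\ell\approx1$, where $w_\beta\approx1$. Without $I_h$, the other two terms of $F(\beta,v)$ would equal $-(2\nabla\beta\cdot\nabla G_h+G_h\Delta\beta,v)$. By (\ref{super}) and the inverse inequality, they are therefore bounded by
\[
C\ell^{-1}\sum_{K\cap\supp\beta\ne\emptyset}\big(\|\nabla G_h\|_K+\|G_h/\rho\|_K\big)\|v\|_K.
\]
Let $\Omega_t$ be the union of the elements with $t/2<\dist(K,\Gamma)+h\le t$. Cover $Q_\beta\cap\Omega_t$ by balls of radius $\approx t$ centered on $\Gamma$. By (\ref{w2}) and (\ref{wb}),
\[
\|\nabla G_h\|^2_{Q_\beta\cap\Omega_t}+\|G_h/\rho\|^2_{Q_\beta\cap\Omega_t}\lesssim t\ell w_\beta.
\]
Summing over $\beta$ gives the bound $C\sum_\ell\sum_{t\lesssim\ell}(t/\ell)^{1/2}Z_\ell\|v\|_{\Omega_t}$, and (\ref{Fc}) follows.

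By (\ref{wb}), the boundary sum in (\ref{comm}) is at most
\[
C\sum_{\ell\le\gamma}\ell^{1/2}Z_\ell\|v\|_\Gamma\lesssim\Big(\sum_\ell Z_\ell^2\Big)^{1/2}\gamma^{1/2}\|v\|_\Gamma.
\]
Thus (\ref{comm}) yields $\en{I_h(\eta G_h)}_\gamma^2\lesssim\sum_\ell Z_\ell^2$.

\emph{Step 3: the bound $\gtrsim$ for all $\gamma$.} If $\gamma<\ell_1$, then $\en z_\gamma\approx\en z_0$ and Step 1 applies. Otherwise let $\ell_2$ be the largest dyadic number not exceeding $\min\{\gamma,1\}$. Define $g\in V_h$ by
\[
(g,v)+\gamma(g,v)_\Gamma=(\nabla z,\nabla v)\qquad\forall v\in V_h.
\]
Then $z=T_hg$ and $\en z_\gamma^2=\|g\|^2+\gamma\|g\|_\Gamma^2$. The vector $\bq=\bq(g)$ has entries $-\gamma(g,\phi_i)_\Gamma$. Together with Theorem \ref{flux}, this gives
\begin{equation}\label{qq}
\ell_2^{-1}|\bq|^2+\sum_tN_0(t)^2\lesssim\en z_\gamma^2.
\end{equation}

For the splines of (c) with $\ell_1\le\ell\le\ell_2$, let $c_\beta$ minimize $|\bq-c\bk|_{B(x_\beta,5d\ell)}$. Let $\eta^\ell=\sum c_\beta\beta$, summed over level $\ell$. At level $\ell_2$ put $d_\beta=c_\beta$. For $\ell<\ell_2$, the refinement equation gives $\eta^\ell-\eta^{2\ell}=\sum d_\beta\beta$ on $\Gamma$. Here $d_\beta$ is $c_\beta$ minus a convex combination of coefficients $c_{\beta'}$ of level $2\ell$ with $\supp\beta'\supset\supp\beta$. Comparing minimizers on a common ball and using (\ref{wb}), we get
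\[
w_\beta d_\beta^2\lesssim\ell^{-1}\osc(x_\beta,C\ell)^2\qquad(\ell<\ell_2).
\]
Also $Z_{\ell_2}^2\lesssim\ell_2^{-1}|\bq|^2$. By (\ref{cover}) and (\ref{qq}), $\sum_\ell Z_\ell^2\lesssim\en z_\gamma^2$.

The sum $\eta=\sum d_\beta\beta$ over all levels equals $\eta^{\ell_1}$ on $\Gamma$. The splines of level $\ell_1$ form a partition of unity there, so, as in (\ref{resid}),
\[
h^{-1}\sum_i(q_i-\eta(x_i)\kappa_i)^2/m_i\lesssim\en z_\gamma^2.
\]
For $z_0=z-I_h(\eta G_h)$, the identities (\ref{green}) and (\ref{comm}) and the bound (\ref{Fc}) now give
\[
(\nabla z_0,\nabla v)=(g,v)-F(\eta,v)-\sum_i(q_i-\eta(x_i)\kappa_i)v(x_i)\lesssim\en z_\gamma\|v\|\qquad\forall v\in V_h.
\]
Thus $\en{z_0}_0\lesssim\en z_\gamma$. Decomposing $z_0$ by Step 1 completes the proof of (\ref{frame}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACF} H.W. Alt, L.A. Caffarelli, A. Friedman, Variational problems with two phases and their free boundaries, Trans. Amer. Math. Soc. 282 (1984).
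\bibitem{AMPR1} T. Apel, M. Mateos, J. Pfefferer, A. R\"osch, On the regularity of the solutions of Dirichlet optimal control problems in polygonal domains, SIAM J. Control Optim. 53 (2015).
\bibitem{AMPR2} T. Apel, M. Mateos, J. Pfefferer, A. R\"osch, Error estimates for Dirichlet control problems in polygonal domains, arXiv:1704.08843.
\bibitem{ANP} T. Apel, S. Nicaise, J. Pfefferer, Adapted numerical methods for the numerical solution of the Poisson equation with $L^2$ boundary data in non-convex domains, arXiv:1602.05397.
\bibitem{AL} M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization, Comm. Pure Appl. Math. 40 (1987).
\bibitem{BM} J. Behrndt, T. Micheler, Elliptic differential operators on Lipschitz domains and abstract boundary value problems, J. Funct. Anal. 267 (2014).
\bibitem{BPX} J.H. Bramble, J.E. Pasciak, J. Xu, Parallel multilevel preconditioners, Math. Comp. 55 (1990).
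\bibitem{CS} L. Caffarelli, S. Salsa, A Geometric Approach to Free Boundary Problems, AMS, 2005.
\bibitem{CR} E. Casas, J.-P. Raymond, Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations, SIAM J. Control Optim. 45 (2006).
\bibitem{CiR} P.G. Ciarlet, P.-A. Raviart, A mixed finite element method for the biharmonic equation, in Mathematical Aspects of Finite Elements in Partial Differential Equations, Academic Press, 1974.
\bibitem{Dahlberg} B.E.J. Dahlberg, Estimates of harmonic measure, Arch. Rational Mech. Anal. 65 (1977).
\bibitem{DGS} A. Demlow, J. Guzm\'an, A.H. Schatz, Local energy estimates for the finite element method on sharply varying grids, Math. Comp. 80 (2011).
\bibitem{DP} R.A. DeVore, V.A. Popov, Interpolation of Besov spaces, Trans. Amer. Math. Soc. 305 (1988).
\bibitem{DC} S. Du, Z. Cai, A finite element method for Dirichlet boundary control of elliptic partial differential equations, arXiv:1904.09783.
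\bibitem{FH} S. Friedland, W.K. Hayman, Eigenvalue inequalities for the Dirichlet problem on spheres and the growth of subharmonic functions, Comment. Math. Helv. 51 (1976).
\bibitem{GM} F. Gesztesy, M. Mitrea, A description of all self-adjoint extensions of the Laplacian and Krein-type resolvent formulas on non-smooth domains, J. Anal. Math. 113 (2011).
\bibitem{GP} R. Glowinski, O. Pironneau, Numerical methods for the first biharmonic equation and for the two-dimensional Stokes problem, SIAM Rev. 21 (1979).
\bibitem{Grisvard} P. Grisvard, Singularities in Boundary Value Problems, Masson, 1992.
\bibitem{HRW} K. H\"ollig, U. Reif, J. Wipper, Weighted extended B-spline approximation of Dirichlet problems, SIAM J. Numer. Anal. 39 (2001).
\bibitem{JK82} D. Jerison, C.E. Kenig, Boundary behavior of harmonic functions in non-tangentially accessible domains, Adv. Math. 46 (1982).
\bibitem{JK95} D. Jerison, C.E. Kenig, The inhomogeneous Dirichlet problem in Lipschitz domains, J. Funct. Anal. 130 (1995).
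\bibitem{KY} R. Kornhuber, H. Yserentant, Multilevel methods for elliptic problems on domains not resolved by the coarse grid, Contemp. Math. 180 (1994).
\bibitem{LLSY} U. Langer, R. L\"oscher, O. Steinbach, H. Yang, State-based approach to the numerical solution of Dirichlet boundary optimal control problems for the Laplace equation, arXiv:2507.11646.
\bibitem{Mateos} M. Mateos, Optimization methods for Dirichlet control problems, arXiv:1701.07619.
\bibitem{MRV} S. May, R. Rannacher, B. Vexler, Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems, SIAM J. Control Optim. 51 (2013).
\bibitem{MGW} M.F. Murphy, G.H. Golub, A.J. Wathen, A note on preconditioning for indefinite linear systems, SIAM J. Sci. Comput. 21 (2000).
\bibitem{Peisker} P. Peisker, On the numerical solution of the first biharmonic equation, RAIRO Mod\'el. Math. Anal. Num\'er. 22 (1988).
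\bibitem{PV} J. Pfefferer, B. Vexler, Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains, arXiv:2401.02399.
\bibitem{PW} J. Pfefferer, M. Winkler, Finite element error estimates for normal derivatives on boundary concentrated meshes, arXiv:1804.05723.
\bibitem{SZ} J. Sch\"oberl, W. Zulehner, Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems, SIAM J. Matrix Anal. Appl. 29 (2007).
\bibitem{ScZ} L.R. Scott, S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, Math. Comp. 54 (1990).
\end{thebibliography}
\end{document}
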